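# THE NUMBER OF KINKS OF THE SAA SOLUTION MAPPING FOR A ONE-PARAMETER STOCHASTIC COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a smooth stochastic complementarity problem with a scalar parameter, near a strongly regular solution with $d$ degenerate indices. The sample average approximation (SAA) inherits the Aubin property there, but one kink of the true solution mapping may split into many. For noise with finite nonsingular covariance and a generic parameter direction, we show that the number of these kinks has a limit law. We then determine how large the mean of this law can be. If the reduced noise is isotropic and the reduced Jacobian is positive definite with condition number at most $\kappa>1$, the largest mean is $d^{\,2-\frac1\pi\arcsin(1/\kappa)}$, up to logarithmic factors and constants depending on $\kappa$. For symmetric reduced Jacobians the exact exponent is $2-\frac2\pi\arctan(1/\sqrt\kappa)$. An example contrasts this with the $2^d-1$ kinks that an arbitrarily small deterministic perturbation can create.

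## 1. Introduction

We consider the parametric stochastic complementarity problem
$$\Psi(x,y)\ge0,\quad y\ge0,\quad \Psi(x,y)^Ty=0,\qquad \Psi(x,y)=\mathbb E[F(x,y,\xi)],\tag{1}$$
where $x\in\mathbb R$ is a parameter, $y\in\mathbb R^m$, and $\xi$ is a random vector. Given an iid sample $\xi^1,\dots,\xi^N$, its SAA problem is
$$\widehat F_N(x,y)\ge0,\quad y\ge0,\quad \widehat F_N(x,y)^Ty=0,\qquad \widehat F_N=\frac1N\sum_{i=1}^NF(\cdot,\cdot,\xi^i).\tag{2}$$
Let $S(x)$ and $S_N(x)$ be the two solution sets.

Li, Zhang and Xia [11] proved that the Aubin property passes from $S$ to $S_N$ under coderivative qualification conditions; see also [18]. Their coderivative estimate branches at every degenerate index, that is, at every $i$ with $y_i=\Psi_i(x,y)=0$. We call a parameter value with such an index a *kink*. Between kinks the solution is found from a smooth system of equations, so the number of kinks measures the work needed to trace the solution mapping.

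Unlike the Aubin property, this number is not consistent. Suppose that $S$ has an isolated kink with $d$ degenerate indices. Up to $2^d$ smooth branches meet there, and sampling can expose branches that $S$ never uses. *Into how many kinks does sampling split it?*

We answer this question under Assumptions 1–4 below: smoothness, strong regularity, nondegenerate noise and a generic parameter direction. The number of kinks of $S_N$ converges in distribution to the number of kinks of a linear complementarity path with matrix $M$ and a Gaussian right-hand side (Theorem 9). Here $M$ is a Schur complement of the Jacobian. For isotropic Gaussian noise, the mean of the limit law is $O(d^2)$ whenever $\|M\|$ and the Aubin modulus of the linear problem are bounded (Theorem 10). Among positive definite $M$ with condition number at most $\kappa>1$, its largest value is $d^{\gamma+o(1)}$ (Theorem 11), where
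$$\gamma=2-\frac1\pi\arcsin\frac1\kappa\quad\text{in general},\qquad \gamma=2-\frac2\pi\arctan\frac1{\sqrt\kappa}\quad\text{for symmetric }M.\tag{3}$$
Thus the conditioning determines the exponent, which increases from $3/2$ to $2$.

For a fixed parameter, the Gaussian limit problem goes back to King and Rockafellar [9]. Counts of kinks have mostly been studied for pivoting methods. Murty [14] constructed a path through all $2^d$ complementary cones. Megiddo [13] showed that, for a fixed direction, the expected count is still exponential when the data, including the matrix, are spherically symmetric. Polynomial bounds are known for the Lasso path with a perturbed matrix [10] and for the simplex method with perturbed bounds [1]. These grow like a power of the inverse noise level, which here is $\sqrt N$. Our bounds are independent of the noise level, and the matrix is arbitrary within its class.

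The main tool is an estimate for the length of the difference between the perturbed and unperturbed paths. It is a complementarity analogue of the quasi-orthogonality estimates for nested Galerkin solutions in [6], [7], [8]. We prove it directly, by testing with a fractional difference.

Section 2 collects facts on linear complementarity paths. Section 3 contains the limit theorem, the upper and lower bounds, and an example.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathcal J$ for the Jacobian, and $a^+$ for the componentwise positive part. A subvector $q_J$ is padded with zeros when a full vector is needed. Put $\mu(M)=\min_{\|h\|=1}\langle Mh,h\rangle$. A matrix with $\mu(M)>0$, symmetric or not, is called positive definite, and its *condition number* is $\|M\|/\mu(M)$.

The following facts can be found in [3]. A P-matrix is a matrix whose principal minors are all positive, and positive definite matrices are P-matrices. For a P-matrix $M\in\mathbb R^{d\times d}$, the problem
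$$\mathrm{LCP}(M,q):\qquad w=My+q,\quad y\ge0,\quad w\ge0,\quad y^Tw=0$$
has a unique solution for each $q$. The map $q\mapsto y-w$ is a homeomorphism whose inverse is linear on each orthant. The images of the orthants under this inverse are the complementary cones.

We denote by $\nu(M)$ the Lipschitz constant of $q\mapsto y$, which is also its Aubin modulus at the origin. We have $\|M_{JJ}^{-1}\|\le\nu(M)$ for all $J$, and $\nu(M)\le1/\mu(M)$ if $M$ is positive definite.

The *path* with data $(M,b,q)$ is
$$(y(t),w(t))=\text{the solution of }\mathrm{LCP}(M,q+tb),\qquad t\in\mathbb R.\tag{4}$$
It is continuous and piecewise affine.

**Definition 1.** A *kink* of (4) is a value of $t$ such that $y_i(t)=w_i(t)=0$ for some $i$. The number of kinks is $K(M,b,q)$. Likewise, $x$ is a kink of $S(\cdot)\cap V$ if $y_i=\Psi_i(x,y)=0$ for some $y\in S(x)\cap V$ and some $i$. Kinks of $S_N(\cdot)\cap V$ are defined with $\widehat F_N$.

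Multiplying $M$ by a positive number changes neither $w(t)$ nor the kinks.

**Proposition 2.** *Let $M$ be a P-matrix and $b\in\mathbb R^d$. For $q$ in an open set $\mathcal G$ of full measure, the path has finitely many kinks. At each of them exactly one coordinate of $y-w$ vanishes, and its one-sided derivatives are nonzero and have the same sign.*

*Proof.* Remove the sets $C+\mathbb Rb$, where $C$ is a face of a complementary cone that either has dimension at most $d-2$, or has dimension $d-1$ and contains $b$ in its span. These are finitely many closed null sets. For every remaining $q$, the line $q+\mathbb Rb$ meets facets only transversally and in their relative interiors. There it passes from one complementary cone into the adjacent one. $\square$

Let $y^{(i)}(t)$ solve the problem obtained from (4) by setting $y_i=0$ and deleting row $i$. It does not depend on $q_i$. Put
$$X_i(t)=q_i+tb_i+(My^{(i)}(t))_i.$$

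**Proposition 3.** *For a P-matrix $M$ we have $w_i(t)=X_i(t)^+$. Moreover, $y_i(t)=w_i(t)=0$ if and only if $X_i(t)=0$.*

*Proof.* If $X_i\ge0$, then $y^{(i)}$ solves the full problem, so $y_i=0$ and $w_i=X_i$. Conversely, $y_i=0$ forces $y=y^{(i)}$ by uniqueness, and then $X_i=w_i\ge0$. Hence $X_i<0$ implies $y_i>0$ and $w_i=0$. $\square$

Exchanging $y_J$ with $w_J$ is called a principal pivot. It preserves kinks and turns $w=My+q$ into
$$w'=M^Jy'+q_{J^c}-M^Jq_J,\tag{5}$$
where $M^J$ is the principal pivot transform of $M$. We have $(M^J)^J=M$.

**Definition 4.** For $0<\theta<\pi/2$, let $\mathcal M_\theta$ be the class of square matrices satisfying
$$\langle Mh,h\rangle\ge\tfrac12\cos\theta\,\big(\|h\|^2+\|Mh\|^2\big)\quad\text{for all }h.$$

**Proposition 5.** *(a) The class $\mathcal M_\theta$ is invariant under principal pivots. Its members satisfy $\mu(M)\ge\frac12\cos\theta$, $\|M\|\le2/\cos\theta$, and $|\arg(h^*Mh)|\le\theta$ for complex $h\ne0$.*

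*(b) If $\|M\|\le1$ and $\mu(M)\ge\cos\theta$, then $M\in\mathcal M_\theta$.*

*(c) If $\kappa>1$ and $\cos\theta=2\sqrt\kappa/(1+\kappa)$, a symmetric matrix belongs to $\mathcal M_\theta$ exactly when its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$.*

*Proof.* A pivot preserves both $\langle y,w\rangle$ and $\|y\|^2+\|w\|^2$. Applying the definition to the real and imaginary parts of $h$ gives $\operatorname{Re}h^*Mh\ge\cos\theta\,\|h\|\|Mh\|\ge\cos\theta\,|h^*Mh|$. The other claims in (a) and (b) are immediate. In (c), the definition says that each eigenvalue satisfies $2\lambda\ge(1+\lambda^2)\cos\theta$. $\square$

## 3. Main Results

Fix $\bar y\in S(\bar x)$ and put $H=\mathcal J_y\Psi(\bar x,\bar y)$. Let $L=\{i:\bar y_i>0\}$ and $I_+=\{i:\Psi_i(\bar x,\bar y)>0\}$. Let $I_0$ consist of the remaining indices, and suppose $d=|I_0|\ge1$.

**Assumption 1.** The sample is iid. On a closed ball around $(\bar x,\bar y)$, the map $F(\cdot,\cdot,\xi)$ is continuously differentiable for almost every $\xi$, and the supremum of $\|F\|+\|\mathcal JF\|$ over this ball is integrable.

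**Assumption 2.** $H_{LL}$ is nonsingular and $M=H_{I_0I_0}-H_{I_0L}H_{LL}^{-1}H_{LI_0}$ is a P-matrix.

This is Robinson's strong regularity [15]. By [5], it is equivalent to conditions (6) and (11) of [11] taken together. Define
$$\Pi a=a_{I_0}-H_{I_0L}H_{LL}^{-1}a_L,\qquad b=\Pi\,\mathcal J_x\Psi(\bar x,\bar y).$$

**Assumption 3.** $F(\bar x,\bar y,\xi)$ is square integrable, and the covariance $\Sigma$ of the reduced noise $\Pi F(\bar x,\bar y,\xi)$ is nonsingular.

**Assumption 4.** The solutions of $\mathrm{LCP}(M,b)$ and $\mathrm{LCP}(M,-b)$ have no degenerate index.

Assumption 4 holds for $b$ in an open dense set.

We begin with three lemmas. In the first two, $M$ is any P-matrix and $b$ is any vector. Let $(y^b,w^b)$ solve $\mathrm{LCP}(M,b)$. For $t>0$ and $T\subset(0,\infty)$, put
$$Y(t)=y(t)-ty^b,\qquad W(t)=w(t)-tw^b,\qquad \ell(T)=\int_T\|W'(t)\|\,dt.$$
Then $W=MY+q$. The first lemma is a crossing estimate of Kac–Rice type.

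**Lemma 6.** *Let $q=Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. The expected number of kinks in an interval $T\subset(0,\infty)$ is at most*
$$2d+4\big(\operatorname{tr}\Sigma^{-1}\cdot\mathbb E\,\ell(T)^2\big)^{1/2}.$$

*Proof.* Fix $i$, and let $Z_{-i}$ denote the other coordinates. Given $Z_{-i}$, the variable $Z_i$ is Gaussian with variance $\sigma_i^2=1/(\Sigma^{-1})_{ii}$. Thus $X_i(t)/\sigma_i=\zeta_i-\chi(t)$, where $\zeta_i$ is standard normal and independent of $Z_{-i}$, and $\chi$ is a piecewise affine function determined by $Z_{-i}$.

Let $n(s)=\#\{t\in T:\chi(t)=s\}$. By Proposition 3, index $i$ is degenerate at $n(\zeta_i)$ points of $T$, and the total variation of $\min(w_i/\sigma_i,1)$ on $T$ is
$$V_i=\int_{\zeta_i-1}^{\zeta_i}n(s)\,ds.$$
The standard normal density satisfies
$$\varphi(s)\le\int_s^{s+1}(\varphi+|\varphi'|)=\int_s^{s+1}(1+|\zeta|)\varphi(\zeta)\,d\zeta .$$
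Multiplying by $n(s)$ and using Fubini's theorem gives $\mathbb E\,n(\zeta_i)\le\mathbb E[(1+|\zeta_i|)V_i]$.

The total variation of a function with values in $[0,1]$ is at most one plus twice its negative variation. Since $w_i'=W_i'+w_i^b\ge W_i'$, it follows that $V_i\le1+2\sigma_i^{-1}\int_T|W_i'|$. Summing over $i$, we bound the expected number of kinks by
$$2d+2\,\mathbb E\Big[\Big(\sum_i\sigma_i^{-2}(1+|\zeta_i|)^2\Big)^{1/2}\ell(T)\Big].$$
Now use the Cauchy–Schwarz inequality and $\mathbb E(1+|\zeta_i|)^2\le4$. $\square$

Below, $C_\theta$ denotes constants depending only on $\theta$. The fractional difference in the next proof is the classical one of Grünwald and Letnikov; see [12]. The count of relevant scales in Step 4 is in the spirit of Vavasis and Ye [17].

**Lemma 7.** *Let $q,b\in\mathbb R^d$.*

*(a) For a P-matrix $M$, we have $\ell((0,\infty))\le(1+\nu(M)\|M\|)^2\,d\,\|q\|$.*

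*(b) If $M\in\mathcal M_\theta$ and $T$ is a union of $k$ intervals $[2^j,2^{j+1}]$ with $j\in\mathbb Z$, then $\ell(T)\le C_\theta\,k^{1/2+\theta/\pi}\|q\|$.*

*(c) If $M\in\mathcal M_\theta$ and $d\ge2$, then $\ell((0,\infty))\le C_\theta(d\log d)^{1/2+\theta/\pi}\|q\|$.*

*Proof.* If $q=0$, then $W=0$. So assume $q\neq0$, and put $v=y^b+w^b\ge0$.

**Step 1.** We prove (a). Scale $M$ so that $\|M\|=1$, and write $\nu=\nu(M)$. Then $\|Y\|\le\nu\|q\|$ and $\|W\|\le(1+\nu)\|q\|$.

On an affine piece of the path, choose $J$ with $w_J=0$ and $y_{J^c}=0$. There $Y'_{J^c}=-y^b_{J^c}$ and $(MY')_J=-w^b_J$. Hence
$$\|W'\|\le\|Y'\|\le(1+\nu)\big(\|w^b_J\|+\|y^b_{J^c}\|\big).$$
On the same piece, $tw^b_J=-W_J$ and $ty^b_{J^c}=-Y_{J^c}$. Therefore
$$\|W'(t)\|\le(1+\nu)\sum_iv_i\,\mathbf 1\{tv_i\le(1+\nu)\|q\|\}.$$
Integration in $t$ gives (a).

**Step 2.** Now let $M\in\mathcal M_\theta$ and $c=\cos\theta$. With $J=\{i:y_i^b>0\}$, put $p=(W_J,Y_{J^c})$ and $r=(Y_J,W_{J^c})$. Then $p=(w_J,y_{J^c})$ and $r+tv=(y_J,w_{J^c})$. By (5) and Proposition 5,
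$$p=Ar+a,\qquad p\ge0,\quad r+tv\ge0,\quad\langle p,r+tv\rangle=0,\tag{6}$$
where $A=M^{J^c}\in\mathcal M_\theta$ and $a$ is a constant vector with $\|a\|\le C_\theta\|q\|$. Since $\langle p,r\rangle\le0$, we have $\|r\|\le2\|a\|/c$. Thus $\|a\|$, $\|r\|$ and $\|p\|$ are all at most $R=C_\theta\|q\|$.

Put $G(t)=\langle v,p(t)\rangle\ge0$ and $g(t)=tG(t)$. On each affine piece $\langle p',r'+v\rangle=0$, so
$$-G'=\langle Ar',r'\rangle\ge\tfrac c2\big(\|p'\|^2+\|r'\|^2\big)\ge\tfrac c2\|W'\|^2.$$
Integrating and using the Cauchy–Schwarz inequality, we obtain
$$\ell([t,2t])\le\sqrt{2g(t)/c}.\tag{7}$$

**Step 3.** Let $t_1<\dots<t_k$ be powers of two. We claim that
$$\sum_{l=1}^kg(t_l)\le2R^2(ek)^{2\theta/\pi}.\tag{8}$$
Put $\alpha=1-2\theta/\pi\in(0,1)$ and write $(1-z)^\alpha=1-\sum_{j\ge1}\omega_jz^j$. The $\omega_j$ are positive and sum to one. Let $r_l=r(t_l)$ for $1\le l\le k$, let $r_l=0$ for all other integers $l$, and define
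$$(Dr)_l=\sum_{j\ge1}\omega_j(r_l-r_{l-j}).$$
For $1\le l\le k$ and $j\ge1$ we have $r_{l-j}\ge-\frac12t_lv$. Also $\langle p(t_l),r_l\rangle=-g(t_l)$. Hence
$$\langle Ar_l+a,(Dr)_l\rangle\le-\tfrac12g(t_l).\tag{9}$$

With $\hat r(\phi)=\sum_lr_le^{il\phi}$, Parseval's identity gives
$$\sum_{l=1}^k\langle Ar_l,(Dr)_l\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\Big[\overline{(1-e^{i\phi})^\alpha}\;\hat r^*A\hat r\Big]d\phi\ge0.$$
Indeed, the arguments of the two factors are at most $\alpha\pi/2$ and $\theta$ in absolute value, and these numbers sum to $\pi/2$.

Next, $\sum_{l=1}^k(Dr)_l=\sum_{l=1}^k\Omega_{k-l}r_l$, where $\Omega_l=1-\sum_{j\le l}\omega_j\ge0$. The sum $\sum_{l=0}^{k-1}\Omega_l$ is the coefficient of $z^{k-1}$ in $(1-z)^{\alpha-2}$, namely
$$\prod_{j=1}^{k-1}\Big(1+\frac{1-\alpha}j\Big)\le(ek)^{1-\alpha}.$$
Summing (9) now proves (8). Part (b) follows from (7), (8) and the Cauchy–Schwarz inequality.

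**Step 4.** If $p_i(t)>0$, then $tv_i=-r_i(t)\le R$. Consequently
$$g(t)\le R\sum_itv_i\,\mathbf 1\{tv_i\le R\}.$$
Let $\mathcal S$ be the set of integers $j$ such that $R/d^2<2^jv_i\le R$ for some $i$. It has at most $d(2\log_2d+1)$ elements, and we apply (b) to the corresponding intervals. For the other integers,
$$\sum_{j\notin\mathcal S}\sqrt{g(2^j)}\le\sum_i\ \sum_{j:\,2^jv_i\le R/d^2}\sqrt{R\,2^jv_i}\le4R.$$
Together with (7), this proves (c). $\square$

The lower bound uses the classical Cauchy–Toeplitz matrix, whose symbol has a single jump; see [2].

**Lemma 8.** *Let $0<\beta<1/2$ and define $A\in\mathbb R^{s\times s}$ by*
$$A_{jl}=\frac{\sin\pi\beta}{\pi(\beta+j-l)}.$$
*Then $\|A\|\le1$ and $\mu(A)\ge\cos\pi\beta$. For each $1\le k\le s$ there are positive weights $\rho_k,\dots,\rho_s$ with sum one such that every $\eta\ge0$ with $\eta_1=\dots=\eta_{k-1}=0$ satisfies*
$$\eta_k\ge(s-k+1)^\beta\sum_{j=k}^s\rho_j(A\eta)_j.$$

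*Proof.* The first two claims follow from Parseval's identity and
$$A_{jl}=\frac{(-1)^{j-l}}{2\pi}\int_{-\pi}^{\pi}e^{i\beta\phi}e^{i(j-l)\phi}\,d\phi.$$
Put $n=s-k+1$ and define the weights by the partial fraction expansion
$$\psi(z)=\frac{\prod_{l=1}^{n-1}(l-z)}{\prod_{l=0}^{n-1}(\beta+l-z)}=\sum_{l=0}^{n-1}\frac{\rho_{k+l}}{\beta+l-z}.$$
They are positive because the zeros and poles interlace. Letting $z\to-\infty$ shows that their sum is one. Since $\psi$ vanishes at $1,\dots,n-1$,
$$\sum_{j=k}^s\rho_j(A\eta)_j=\frac{\sin\pi\beta}\pi\,\psi(0)\,\eta_k=\frac{\sin\pi\beta}{\pi\beta}\prod_{l=1}^{n-1}\Big(1+\frac\beta l\Big)^{-1}\eta_k\le n^{-\beta}\eta_k.$$
The last step uses $(1+1/l)^\beta\le1+\beta/l$. $\square$

We can now identify the limit law of the number of kinks.

**Theorem 9.** *Under Assumptions 1–4 there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with the following properties.*

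*(a) On $U$, the mapping $S(\cdot)\cap V$ is single-valued and Lipschitz, and $\bar x$ is its only kink.*

*(b) With probability one, $S_N(\cdot)\cap V$ is single-valued and Lipschitz on $U$ for all large $N$.*

*(c) The number $K_N$ of kinks of $S_N(\cdot)\cap V$ in $U$ converges in distribution to $K(M,b,Z)$, where $Z\sim N(0,\Sigma)$.*

*Proof.* Take $\bar x=0$. By the uniform law of large numbers [16, Chapter 7], with probability one $\widehat F_N\to\Psi$ and $\mathcal J\widehat F_N\to\mathcal J\Psi$ uniformly near $(0,\bar y)$. We work on this event. Nearby solutions then have $y_{I_+}=0$ for large $N$, so we discard these coordinates and assume $\Psi(0,\bar y)=0$.

**Step 1.** We locate the kinks. Put $Q(z)=(z_L,z_{I_0}^+)$ and $\Phi(z)=HQ(z)+z-Q(z)$. Eliminating $z_L$ reduces $\Phi(z)=-a$ to $\mathrm{LCP}(M,\Pi a)$, with $z_{I_0}=y-w$. Thus $\Phi$ has a positively homogeneous Lipschitz inverse. Write
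$$\widehat F_N(x,\bar y+u)=a_N+xh+Hu+R_N(x,u),$$
where $a_N=\widehat F_N(0,\bar y)$ and $h=\mathcal J_x\Psi(0,\bar y)$. The nearby solutions of (2) are the points $\bar y+Q(z)$ with $z$ small and
$$z=\Phi^{-1}\big(-a_N-xh-R_N(x,Q(z))\big).\tag{10}$$
A kink occurs exactly when $z_i=0$ for some $i\in I_0$.

We have $R_N(0,0)=0$. Given $\varepsilon>0$, the map $R_N$ is $\varepsilon$-Lipschitz on a small deterministic ball for all large $N$. For small $\varepsilon$, the contraction principle gives a unique small solution $z_N(x)$ of (10) on a fixed interval $U$. It is Lipschitz uniformly in $N$, and
$$\|z_N(x)-\Phi^{-1}(-xh)\|\le C(\|a_N\|+\varepsilon|x|),$$
with $C$ independent of $\varepsilon$. After choosing $V$ small and shrinking $U$, this gives (b).

By Assumption 4, $|\Phi^{-1}(-xh)_i|\ge c|x|$ for all $i\in I_0$ and some $c>0$. Fix $\varepsilon<c/(2C)$. Then every kink satisfies
$$|x|\le2C\|a_N\|/c.\tag{11}$$
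The same argument for $\Psi$, with $a_N$ replaced by zero, proves (a).

**Step 2.** Consider a subsequence along which $\sqrt Na_N\to a$, with $\Pi a$ in the set $\mathcal G$ of Proposition 2. We claim that $K_N=K(M,b,\Pi a)$ eventually along this subsequence.

The function $\tilde z_N(t)=\sqrt Nz_N(t/\sqrt N)$ satisfies
$$\Phi(\tilde z_N)+\sqrt Na_N+th+\tilde R_N(t,Q(\tilde z_N))=0,$$
where $\tilde R_N=\sqrt NR_N(\cdot/\sqrt N)$ tends to zero in $C^1$ on bounded sets. Hence $\tilde z_N$ converges locally uniformly to $z(t)=\Phi^{-1}(-a-th)$. By (11), the kinks of $\tilde z_N$ eventually lie in arbitrarily small neighborhoods of the kinks of $z$.

Let $t_0$ be a kink of $z$, with degenerate index $i$. Near $t_0$, the other $I_0$-coordinates of $\tilde z_N$ keep fixed nonzero signs. So only two linear pieces $\Phi_\pm$ of $\Phi$ occur. For almost every such $t$ we have $\tilde z_N'(t)=-\Phi_\pm^{-1}h+o(1)$ for one of the two signs, uniformly in $t$. The $i$th coordinates of $-\Phi_\pm^{-1}h$ are the one-sided derivatives of $z_i$ at $t_0$, so they are nonzero and have the same sign. Thus the $i$th coordinate of $\tilde z_N$ is strictly monotone near $t_0$ and has exactly one zero there. This proves the claim.

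The same argument with $\tilde R_N=0$ shows that $K(M,b,\cdot)$ is locally constant on $\mathcal G$. Let $\mathcal C\subset\Pi^{-1}\mathcal G$ be compact. By the claim, almost surely, for all large $N$,
$$\sqrt Na_N\in\mathcal C\quad\Longrightarrow\quad K_N=K(M,b,\sqrt N\,\Pi a_N).$$
By the central limit theorem and Assumption 3, we can choose $\mathcal C$ so that $\liminf_N\mathbb P(\sqrt Na_N\in\mathcal C)$ is arbitrarily close to one. The continuous mapping theorem now gives (c). $\square$

The next two theorems concern the mean of this limit law. For nonlinear problems we do not assert that $\mathbb EK_N$ converges. Every triple $(M,b,\Sigma)$ arises, at $(\bar x,\bar y)=(0,0)$, from the model
$$F(x,y,\xi)=My+xb+\xi,\qquad\xi\sim N(0,\Sigma).\tag{12}$$
In this model the number of kinks of $S_N$ on $\mathbb R$ has exactly the law of $K(M,b,Z)$ for every $N$.

**Theorem 10.** *Let $d\ge2$, $b\in\mathbb R^d$ and $Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. Put $\tau=(\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^{-1})^{1/2}$, so that $\tau=d$ for isotropic noise.*

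*(a) For every P-matrix $M$,*
$$\mathbb EK(M,b,Z)\le4d+8\big(1+\nu(M)\|M\|\big)^2d\,\tau.$$

*(b) If a positive multiple of $M$ lies in $\mathcal M_\theta$, then*
$$\mathbb EK(M,b,Z)\le C_\theta\,\tau\,(d\log d)^{1/2+\theta/\pi}.$$

*(c) For $M$ as in (b) and every $N$, the expected number of kinks of $S_N$ in $[-1,1]$ for model (12) is at most*
$$C_\theta\,\tau\,\big[\log\big(2+N\|b\|^2/\operatorname{tr}\Sigma\big)\big]^{1/2+\theta/\pi}.$$

*Proof.* Almost surely $t=0$ is not a kink, and negative $t$ are handled by replacing $b$ with $-b$. Since $\mathbb E\|Z\|^2=\operatorname{tr}\Sigma$ and $\tau\ge d$, parts (a) and (b) follow from Lemmas 6 and 7.

In (c) we may assume $M\in\mathcal M_\theta$ and $b\ne0$, and we must count the kinks of (4) with $0<t\le\sqrt N$. Put $t_0=\sqrt{\operatorname{tr}\Sigma}/\|b\|$. Since $\|W'\|=\|M(y'-y^b)\|\le C_\theta\|b\|$, we have $\ell((0,t_0])\le C_\theta\sqrt{\operatorname{tr}\Sigma}$. The rest of the interval is covered by at most $2+(\log_2(\sqrt N/t_0))^+$ dyadic intervals. Apply Lemma 7(b) and Lemma 6. $\square$

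The exponent in (b) cannot be improved, even for symmetric matrices.

**Theorem 11.** *Fix $\kappa>1$ and let $Z\sim N(0,I)$ in $\mathbb R^d$. Consider either all positive definite $M\in\mathbb R^{d\times d}$ with condition number at most $\kappa$, or only the symmetric ones. Let $\gamma$ be the corresponding exponent in (3). There are $c,C>0$, depending only on $\kappa$, such that for all sufficiently large $d$,*
$$\frac{c\,d^{\gamma}}{(\log d)^2}\le\sup_{M,b}\mathbb EK(M,b,Z)\le C\,d^{\gamma}\log d.$$
*The supremum may be taken over all $b$, or only over those satisfying Assumption 4.*

*Proof.* Define $\theta\in(0,\pi/2)$ by $\cos\theta=1/\kappa$ in the general case and by $\cos\theta=2\sqrt\kappa/(1+\kappa)$ in the symmetric case. In both cases $\gamma=3/2+\theta/\pi$. The upper bound follows from Proposition 5 and Theorem 10(b).

For the lower bound we take $d=4s$ with $s$ large. Other dimensions are reached by appending at most three decoupled coordinates with $M_{ii}=b_i=1$, which preserves the matrix bounds below. The construction has four blocks. The first turns centered noise into an input with positive mean. The coordinates of the second and third are forced to zero one pair at a time. The fourth records the resulting movements as sign changes.

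**Step 1.** We define the matrix. Put $\varepsilon=1/\log s$ and $\lambda=(1+6\varepsilon)^{-1}$. Define $\beta\in(0,1/2)$ by
$$\cos\pi\beta=6\varepsilon+(1+6\varepsilon)\cos\theta.$$
Then $\beta=\theta/\pi-O(\varepsilon)$, so $s^\beta\ge c\,s^{\theta/\pi}$. Let $A$ be the matrix of Lemma 8, and put $A_\pm=(A\pm A^T)/2$. For $\Gamma\in\mathbb R^{s\times s}$ define
$$B=\begin{pmatrix}I&-\varepsilon I&0&0\\-\varepsilon I&A_+&A_-&\varepsilon\Gamma^T\\0&A_-&A_+&-\varepsilon\Gamma^T\\0&\varepsilon\Gamma&\varepsilon\Gamma&I\end{pmatrix}.$$
The central $2s\times2s$ block is orthogonally similar to $A\oplus A^T$. If $\|\Gamma\|\le3$, the part of $B$ containing the factor $\varepsilon$ has norm at most $(1+3\sqrt2)\varepsilon\le6\varepsilon$. Hence
$$\|\lambda B\|\le1,\qquad\mu(\lambda B)\ge\cos\theta.\tag{13}$$

In the general case take $M=B$. In the symmetric case take $M=(\lambda B)^J$, where $J$ is the third block. This matrix is symmetric, because $B_{JJ}$ and $B_{J^cJ^c}$ are symmetric and $B_{JJ^c}=-B_{J^cJ}^T$. By (13) and Proposition 5, the condition number of $M$ is at most $\kappa$ in both cases.

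In the symmetric case, pivot back by (5) and absorb $\lambda$ into $y$. Both paths then take the form
$$w=B(y-u)+\hat Z+tv,\qquad y\ge0,\quad w\ge0,\quad y^Tw=0.\tag{14}$$
Here $(u,\hat Z,v)=(0,Z,b)$ in the general case, and
$$(u,\hat Z,v)=(\lambda Z_J,\ Z_{J^c},\ b_{J^c}-\lambda Bb_J)$$
in the symmetric case. The map $b\mapsto v$ is invertible. We label the blocks by superscripts $1,\dots,4$ and identify $u$ with its third block.

**Step 2.** Let $\Gamma$ have iid $N(0,1/s)$ entries, independent of $Z$, and fix $i\le s$. Let $\Gamma_{-i}$ be $\Gamma$ without its row $\Gamma_i$, and let $Z_{-i}$ be $Z$ without $Z^4_i$. The standard Gaussian estimates in [4] give $\mathbb P(\|\Gamma\|>3)\le e^{-s/2}$ and $\mathbb P(\|Z\|>3\sqrt s)\le e^{-s/2}$. So the event
$$\mathcal E_i=\{\|\Gamma_{-i}\|\le3,\ \|Z_{-i}\|\le3\sqrt s\}$$
has probability at least $1-2e^{-s/2}$.

For $1\le k\le s+1$, consider (14) with $v=0$. Set $y_i^4$ and all $y_j^2,y_j^3$ with $j<k$ to zero, and delete their rows. This problem depends only on $(\Gamma_{-i},Z_{-i})$. On $\mathcal E_i$ its matrix satisfies (13), so it has a unique solution, of norm at most $C\sqrt s$. Put $\eta^k=y^2+y^3$ for this solution.

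The first block gives $y^1\ge(-Z^1)^+$. Add the $j$th rows of the second and third blocks, for $j\ge k$. The terms containing $\Gamma$ cancel, and we obtain
$$(A\eta^k)_j\ge f_j:=\varepsilon(-Z_j^1)^++(Au)_j-\hat Z_j^2-\hat Z_j^3.$$
Here $\mathbb Ef_j=\varepsilon/\sqrt{2\pi}$ and $\mathbb Ef_j^2\le16$. Therefore $\mathbb E[f_j\mathbf 1_{\mathcal E_i}]\ge\varepsilon/3$ for large $s$. Lemma 8 yields
$$\mathbb E[\eta^k_k\mathbf 1_{\mathcal E_i}]\ge\frac\varepsilon3(s-k+1)^\beta,\qquad 1\le k\le s.\tag{15}$$

**Step 3.** We count sign changes. Put $a^k=\varepsilon(\eta^k-u)/\sqrt s$ and
$$X_i^k=Z_i^4+\varepsilon\Gamma_i(\eta^k-u)=\big\langle(Z_i^4,\sqrt s\,\Gamma_i),(1,a^k)\big\rangle.$$
The vector $(Z_i^4,\sqrt s\,\Gamma_i)$ is standard Gaussian and independent of $(\Gamma_{-i},Z_{-i})$. The conditional probability that $X_i^kX_i^{k+1}<0$ is therefore $1/\pi$ times the angle between $(1,a^k)$ and $(1,a^{k+1})$.

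On $\mathcal E_i$ we have $\|a^k\|\le C\varepsilon\le1$, so the sine of this angle is at least $\|a^k-a^{k+1}\|/2$. Since $\eta_k^{k+1}=0$, this is at least $\varepsilon\eta^k_k/(2\sqrt s)$. By (15),
$$\mathbb P\big(\mathcal E_i\cap\{X_i^kX_i^{k+1}<0\}\big)\ge\frac{\varepsilon^2(s-k+1)^\beta}{6\pi\sqrt s}.$$
Sum over $i,k\le s$. Imposing $\|\Gamma\|\le3$ reduces the sum by at most $s^2e^{-s/2}$. Hence there is a deterministic $\Gamma$ with $\|\Gamma\|\le3$ for which
$$\mathbb E_Z\,\#\{(i,k):X_i^kX_i^{k+1}<0\}\ge c\,\varepsilon^2s^{3/2+\beta}.\tag{16}$$
Fix this $\Gamma$.

**Step 4.** We choose $b$. For $0<\delta<1$, put $v^1=v^4=0$, $v_j^2=v_j^3=\delta^{2j}$ and $t_k=\delta^{1-2k}$. At time $t_k$, row $j$ of the second and third blocks is shifted by at least $1/\delta$ if $j<k$, and by at most $\delta$ if $j\ge k$.

Let $X_i(t)$ be the function of Proposition 3 for the coordinate $y_i^4$ of (14). Fix $Z$ and let $\delta\to0$. With the small shifts included, the solution of the reduced problem of Step 2 converges to the unshifted solution. For small $\delta$ it also satisfies the deleted inequalities of the second and third blocks, whose shifts tend to infinity. By uniqueness, $X_i(t_k)\to X_i^k$.

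By Fatou's lemma, for some $\delta>0$ the bound (16) holds with $X_i(t_k)$ in place of $X_i^k$ and with $c/2$ in place of $c$. Keep these times fixed. The values $X_i(t_k)$ are continuous in $v$, so by Fatou's lemma again the bound holds with $c/4$ for all $v$ in a neighborhood. Choose $v>0$ in this neighborhood so that $b$ satisfies Assumption 4.

By Proposition 3, each counted pair $(i,k)$ gives a kink in $(t_k,t_{k+1})$ at which $y_i^4$ is degenerate. By Proposition 2, these kinks are almost surely distinct. Thus
$$\mathbb EK(M,b,Z)\ge\tfrac c4\,\varepsilon^2s^{3/2+\beta}\ge c'\,\frac{d^\gamma}{(\log d)^2}.\qquad\square$$

**Remark 12.** For $b>0$, the part $t\ge0$ of (4) is the path followed by Lemke's method with covering vector $b$; see [3]. In the general case of Theorem 11 we constructed $b>0$, and all the kinks counted have $t>0$. Hence the same two-sided estimate, with the first exponent in (3), holds for the largest expected number of Lemke pivots. Here the right-hand side is standard Gaussian, and the supremum is over positive covering vectors and positive definite matrices of condition number at most $\kappa$.

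We end by comparing sampling with deterministic perturbation. The matrix below is a diagonal rescaling of Murty's [14].

**Example 1.** Let $\delta=1/101$. In (12), take $\Sigma=I$ and $b_j=-\delta^j$, and let $M$ be lower triangular with $M_{jj}=1$ and $M_{ji}=2\delta^{j-i}$ for $i<j$. Consider the shift $q_j=\sigma2^{1-j}\delta^j$ with $\sigma\ge0$. Along the path (4), the numbers $z_j=\delta^{-j}(y_j-w_j)$ satisfy
$$z_1=t-\sigma,\qquad z_{j+1}=\sigma2^{-j}-|z_j|.$$
For $\sigma=0$ the only kink is $t=0$, and Assumptions 1–4 hold. For every $\sigma>0$, the function $z_j$ has $2^{j-1}$ zeros, and no two of these functions vanish together. So an arbitrarily small deterministic shift splits the kink of $S$ into $2^d-1$ kinks.

On the other hand, $\|M-I\|\le2\delta/(1-\delta)=0.02$, so the condition number of $M$ is at most $51/49$. For this value the first exponent in (3) is less than $1.6$. By Theorem 11, the expected number of kinks of $S_N$ is $O(d^{1.6})$, uniformly in the sample size.
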